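# Mean-field optimal stopping with a deadline: extreme laws and first contact times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a one-dimensional time-homogeneous diffusion with Lipschitz coefficients, positive volatility, inaccessible boundaries and bounded drift-to-volatility ratio. We determine the extreme points of the set of laws obtained by stopping $X$ before a deadline $T$. A law is extreme exactly when it has only one embedding before $T$. In terms of its Root barrier $r$, this happens exactly when $T-r$ has a Gaussian lower bound on no component of a superlevel set of $r$. If every such component contains a relatively compact sequence along which $r\to T$, then Root's time is the first time a classical Snell envelope meets a time-independent reward. This reward is upper semicontinuous and may take the value $-\infty$. It follows that a finite horizon mean-field stopping problem for $X$, depending on finitely many moments and having continuous data of at most exponential growth, is solved exactly by such a first contact time. For any upper semicontinuous criterion of the stopped law, an optimal stopping time is a limit in probability of first contact times of bounded continuous rewards.

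## 1. Introduction

An optimal stopping problem (OSP) whose criterion is nonlinear in the law of the stopped state does not, in general, satisfy the Bellman equation. Pedersen [Pe11] and Pedersen and Peskir [PP16] solved variance and mean-variance problems on an infinite horizon by reducing them to standard OSPs. Gad and Matomäki [GM20] showed that for other diffusions the variance problem may require randomization. Xu and Zhou [XZ13] treated probability distortion by optimizing over the stopped law and then embedding it. Talbi, Touzi and Zhang [TTZ23] recovered dynamic programming on the Wasserstein space, using randomized stopping times.

Let $\mathcal T$ be the set of stopping times bounded by $T$. The standard OSP
$$\sup_{\tau\in\mathcal T}\mathbb E[f(X_\tau)],\tag{1.1}$$
with a continuous reward $f$, is solved by the Snell envelope $Y$ of $f(X)$. The smallest optimal time is the *first contact time*
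$$\tau_f=\inf\{t\ge0:\ Y_t=f(X_t)\};\tag{1.2}$$
see [KS98, Appendix D]. Djehiche and Martini [DM22] studied finite horizon mean-field OSPs, of which
$$\sup_{\tau\in\mathcal T}\mathbb E\big[h(X_\tau,\mathbb E[X_\tau])\big]\tag{1.3}$$
is the basic example. They argued that it remains optimal to stop when a value process meets an obstacle, and that this time is a limit of optimal times of standard problems. We take these two assertions as questions and use none of their results. (Their Lemma 7.2, which says that averages of bounded second moments tend to zero, fails for a nonzero constant sequence.)

Both questions concern the compact convex set
$$\mathcal K=\{\text{laws of }X_\rho:\ \rho\le T\text{ a possibly randomized stopping time}\}.$$
Problem (1.3) maximizes a nonlinear function on $\mathcal K$, while first contact times produce only extreme points of $\mathcal K$. So one needs to know the extreme points, and which of them come from standard OSPs.

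Without a deadline this is classical. Extreme laws are hitting distributions, by a theorem of Mokobodzki [Mo71]. They are dense in dimension at least two, as shown by Hansen and Netuka [HN08]. In dimension one they have at most two atoms, so they are too few to solve general mean-field problems; see [HHZ18]. Extreme points under a convex order constraint were found in [KMS21].

A deadline is not a convex order constraint. Ankirchner, Hobson and Strack [AHS15] gave necessary conditions and sufficient conditions for membership in $\mathcal K$. Hu, Obłój and Zhou [HOZ21] described the analogous set for a random walk. We know of no description of the extreme points of $\mathcal K$.

We give one for the time-homogeneous diffusions of Assumption 2.1, which include Brownian motion with drift and geometric Brownian motion. Each $\mu\in\mathcal K$ is attained by Root's time $\inf\{t:t\ge r(X_t)\}$ for a barrier $r\le T$. Call a component of a set $\{r>s\}$ a *branch*.

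* A law is extreme if and only if its embedding before $T$ is unique, if and only if $T-r$ has a Gaussian lower bound on no branch (Theorem 3.1).
* If $r$ approaches $T$ in a relatively compact part of every branch, then $\{t<r(x)\}$ is the continuation region of an OSP (1.1) with an upper semicontinuous reward taking values in $[-\infty,\infty)$. For continuous rewards of exponential growth this condition is necessary. For compactly supported laws it is equivalent to extremality (Theorem 4.1).
* Finitely many expectations $\mathbb E[g_i(X_\rho)]$, with $g_i$ continuous of exponential growth, can always be reproduced by a first contact time of such a reward. One of these times therefore solves (1.3), with no concavity or differentiability assumption on $h$ (Theorem 5.1 and Corollary 5.2).
* The limits in probability of first contact times are exactly Root's times bounded by $T$ (Theorem 5.3).

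Earlier inverse results let the reward depend on time. Cox and Wang [CW13] make Root's time optimal by adding a convex cost of time, and Kruse and Strack [KrS19] use time-dependent transfers. For time-independent rewards, McConnell [Mc91] and De Angelis [DA18] related optimal boundaries to time-reversed embeddings. Our construction starts from their idea and passes to a limit at the top of each branch. The time reversal used throughout is that of Cox, Obłój and Touzi [COT19]. Sokolov [So26] has recently matched finitely many moments by randomized Markov rules, whereas our rules are not randomized.

We do not treat McKean–Vlasov dynamics, recursive utilities, or a separate reward at time $T$.

Section 2 states the assumptions and recalls Root's embedding. Section 3 treats extreme points and Section 4 first contact times. Sections 5 and 6 apply the results to mean-field OSPs and to the variance. A boundary Harnack inequality is proved in the appendix.

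**Notation.** $W$ is a Brownian motion and $\mathcal T$ refers to its completed filtration. $\mathcal T^{\rm r}$ is the set of stopping times bounded by $T$ after an independent uniform variable is added to $\mathcal F_0$. Under $\mathbb P^x$ the diffusion starts at $x$, and $\mathbb P=\mathbb P^{x_0}$. We write $L^y$ for its local time at $y$, $\mu(f)=\int f\,d\mu$ and $U_\mu(y)=\int|x-y|\,\mu(dx)$. Unnumbered constants $c,C>0$ may change from line to line.

## 2. Attainable laws and their barriers

Let $E$ be an open interval and
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in E.$$
The following is in force throughout.

**Assumption 2.1.**

1. $b$ and $\sigma$ are Lipschitz on $E$, $\sigma>0$ on $E$, and $\sigma$ tends to $0$ at each finite endpoint of $E$.
2. $b/\sigma$ is bounded.

Put $\Lambda(x)=\int_{x_0}^x dy/\sigma(y)$ and $d=|\Lambda|$. Then $\Lambda$ maps $E$ onto $\mathbb R$, and $\Lambda(X)$ is a Brownian motion with bounded drift. The function $\log\sigma$ is Lipschitz in the coordinate $\Lambda$. We use the usual Gaussian upper and lower bounds for $\Lambda(X)$. Distances are measured in this coordinate, and *bounded* subsets of $E$ are the relatively compact ones.

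Let $\mathcal C$ be the space of continuous $f$ with $|f|\le Ce^{Cd}$ for some $C$. It contains the polynomials, and $\sup_{t\le T}|f(X_t)|$ is integrable for $f\in\mathcal C$. By compactness of randomized stopping times [BC77], $\mathcal K$ is weakly compact. The maps $\mu\mapsto\mu(f)$, $f\in\mathcal C$, are continuous on it.

A function is *harmonic* on an interval if it is affine in the scale function there. Passing to natural scale preserves Assumption 2.1 and $d$, because the new volatility has derivative $\sigma'-2b/\sigma$. **In Sections 2–5 and the appendix we therefore take $b=0$.** Harmonic then means affine, and $X$ is a square-integrable martingale. Since $\sigma>0$, for $\rho,\rho'\in\mathcal T^{\rm r}$,
$$\rho\le\rho'\ \text{ and }\ \mathbb E[X_\rho^2]=\mathbb E[X_{\rho'}^2]\quad\Longrightarrow\quad\rho=\rho'\ \text{ a.s.}\tag{2.1}$$

### 2.1. Root's embedding

For a target law $\mu$ and a function $\phi\ge0$, set
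$$Q_t\phi(y)=\sup_{\theta\le t}\mathbb E^y\big[\phi(X_t)1_{\{\theta=t\}}-U_\mu(X_\theta)+U_\mu(y)\big],\tag{2.2}$$
where $\theta$ ranges over stopping times. The next result goes back to Root [Ro69] and Rost [Ro76]. In this form it is the one-marginal case of [COT19]; see also [CW13, GOR15].

**Theorem 2.2.** *Let $\lambda,\mu$ be integrable laws on $E$ with $\lambda\le\mu$ in convex order, and let $X_0\sim\lambda$. Put*
$$v(t,\cdot)=Q_t(U_\mu-U_\lambda),\qquad r(y)=\inf\{t\ge0:v(t,y)=0\},\qquad\tau=\inf\{t\ge0:t\ge r(X_t)\}.$$
*Then $X_{\cdot\wedge\tau}$ is uniformly integrable, $X_\tau\sim\mu$, and*
$$v(t,y)=U_\mu(y)-\mathbb E|X_{\tau\wedge t}-y|=\mathbb E[L^y_\tau-L^y_{\tau\wedge t}].$$
*For every $t$, $\tau$ minimizes $\mathbb E[(\rho-t)^+]$ among all possibly randomized uniformly integrable embeddings $\rho$.*

Thus $v$ is continuous and nonincreasing in $t$, and $r$ is lower semicontinuous. Introduce the forward and backward hitting times
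$$\tau^{(t)}=\inf\{u\ge0:r(X_u)\le t+u\},\qquad\zeta_t=\inf\{u\ge0:r(X_u)\le t-u\}.$$
Dynamic programming in (2.2) gives $v(t+u,\cdot)=Q_u[v(t,\cdot)]$. It also shows that, under every $\mathbb P^y$,
$$v(t-u,X_u)-U_\mu(X_u),\quad u\le t,\quad\text{is a supermartingale, and a martingale up to }\zeta_t.\tag{2.3}$$

Unless stated otherwise $\lambda=\delta_{x_0}$, and we write $\tau_\mu$ for $\tau$. The last assertion of Theorem 2.2 shows that $\mu\in\mathcal K$ if and only if $r\le T$. The set $\{r>0\}$ is an open interval containing $x_0$, unless $\mu=\delta_{x_0}$. We have
$$0\le v\le M:=U_\mu(x_0),\qquad v(s,y)-v(s+\varepsilon,y)\le C\varepsilon/\sqrt s.\tag{2.4}$$
For the second bound, note that the difference is at most $\int_s^{s+\varepsilon}p_u(x_0,y)\,du$. Here $p$ is the symmetric transition density with respect to $dy/\sigma^2(y)$, and $p_u(y,x_0)\le C/\sqrt u$ for $u\le T$.

### 2.2. Branches

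**Definition 2.3.** Let $\mu\in\mathcal K$ have barrier $r$. A *branch* is a pair $(s,I)$, where $s\ge0$ and $I$ is a connected component of $\{r>s\}$. A *sub-branch* of it is a branch $(s',J)$ with $s'\ge s$ and $J\subset I$.

The branch *has a summit* if $\sup_{I\cap K}r=T$ for some compact $K\subset E$. It is *slack* if, for some constant $C_*$,
$$T-r(y)\ge e^{-C_*(1+d(y)^2)}\qquad\text{for all }y\in I.\tag{2.5}$$

A slack branch has no summit. For a bounded branch, being slack and having no summit both mean $\sup_Ir<T$.

**Lemma 2.4.** *Let $(s,I)$ be a branch, $x,y\in I$ and $s<t<r(y)$. Under $\mathbb P^x$, the process stays in $I$ before $\tau^{(s)}$. For all neighbourhoods $O_x$ of $x$ and $O_y$ of $y$,*
$$\mathbb P^x(\tau^{(s)}>t-s,\ X_{t-s}\in O_y)>0,\qquad\mathbb P^y(\zeta_t>t-s,\ X_{t-s}\in O_x)>0.$$
*In particular, the essential supremum of $s+\tau^{(s)}$ under $\mathbb P^x$ is $\sup_Ir$.*

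*Proof.* We have $r\le s$ at the endpoints of $I$ in $E$, which gives the first claim. By lower semicontinuity, $r>s+\varepsilon$ near the segment between $x$ and $y$ for some $\varepsilon>0$, and $r>t$ near $y$. With positive probability the forward path crosses the segment quickly and then stays near $y$. The backward path does the same in the opposite order. ∎

This proof applies to any lower semicontinuous barrier. Call a branch *monotone* if it shares an endpoint with $E$ and $r$ is nondecreasing on it in the direction of that endpoint.

**Lemma 2.5.** *Every branch has a sub-branch that is bounded or monotone.*

*Proof.* Suppose no sub-branch of $(s,I)$ is bounded. If $r$ is constant on $I$, the branch is monotone. Otherwise take $x_1,x_2\in I$ with $r(x_1)<r(x_2)$, and let $J$ be the component of $\{r>r(x_1)\}$ containing $x_2$. It is unbounded and has an endpoint in $E$, say the left one. If $x<y$ in $J$ and $r(x)>r(y)$, the component of $\{r>r(y)\}$ containing $x$ would be bounded. Hence $r$ is nondecreasing on $J$. ∎

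The next lemma is proved in the appendix. It needs no regularity of the barrier.

**Lemma 2.6.** *Let $(s',J)$ be a bounded branch, $0\le s<s'$, and $O$ a nonempty open interval with $\overline O\subset J$. There is $c>0$ such that, for all $y\in J$ and $s'\le t<r(y)$,*
$$\mathbb P^y(\zeta_t>t-s,\ X_{t-s}\in O)\ge c\,\mathbb P^y(\zeta_t>t-s).$$

## 3. The extreme laws

**Theorem 3.1.** *Under Assumption 2.1, the following are equivalent for $\mu\in\mathcal K$.*

1. *$\mu$ is an extreme point of $\mathcal K$.*
2. *Every $\rho\in\mathcal T^{\rm r}$ with $X_\rho\sim\mu$ equals $\tau_\mu$ a.s.*
3. *The barrier of $\mu$ has no slack branch.*

For Brownian motion started at $0$, every lower semicontinuous $r:\mathbb R\to[0,T]$ that is positive exactly on an open interval containing $0$ is the barrier of the law it embeds. This follows from Loynes's uniqueness theorem [Lo70] and Lemma 2.4. Thus $r(x)=(a-x^2)^+$, with $0<a\le T$, gives an extreme law exactly when $a=T$. The barrier
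$$r(x)=T\big(1-\tfrac12e^{-|x|^p}\big),\qquad p>0,\tag{3.1}$$
never reaches $T$, and gives an extreme law exactly when $p>2$.

Write $\tau=\tau_\mu$. We first prove that (1) and (2) are equivalent. If $\rho$ embeds $\mu$, the laws of $X_{\rho\wedge\tau}$ and $X_{\rho\vee\tau}$ have average $\mu$. If $\mu$ is extreme they coincide, and (2.1) gives $\rho=\tau$.

Conversely, let $\mu=(\mu_1+\mu_2)/2$ with $\mu_i\in\mathcal K$. Choosing between $\tau_{\mu_1}$ and $\tau_{\mu_2}$ by a fair coin embeds $\mu$. Under (2), both times equal $\tau$, so $\mu_1=\mu_2$.

### 3.1. A law without slack branches is extreme

Let $\mu=(\mu_1+\mu_2)/2$ with $\mu_1\ne\mu_2$ in $\mathcal K$. We shall find a slack branch.

Let $v_i,r_i$ correspond to $\mu_i$, and set $\tilde v=(v_1+v_2)/2$ and $D=\tilde v-v$. Then $\tilde v\ge0$, $\tilde v(0,\cdot)=v(0,\cdot)$ and $\tilde v(T,\cdot)=0$. Moreover $\tilde v$ has the supermartingale property in (2.3). Stopping at $\zeta_t\wedge(t-s)$ gives, for $0\le s\le t$ and $\varepsilon\ge0$,
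$$\tilde v(t+\varepsilon,y)-v(t,y)\ge\mathbb E^y\big[\tilde v(s+\varepsilon,X_{t-s})-v(s,X_{t-s});\ \zeta_t>t-s\big].\tag{3.2}$$
Taking $s=\varepsilon=0$ shows that $D\ge0$.

If $D$ vanished on $\{t<r(y)\}$, continuity would give $r_i\le r$, hence $\tau_{\mu_i}\le\tau$. The second moments of the $\mu_i$ average to that of $\mu$, so (2.1) would give $\mu_1=\mu_2$. Therefore $D(s_*,x_*)>0$ at some point with $0<s_*<r(x_*)$.

Let $(s_*,I)$ be the branch containing $x_*$. By (3.2) with $\varepsilon=0$ and Lemma 2.4,
$$D(t,y)>0\qquad\text{for }y\in I,\ s_*<t<r(y).\tag{3.3}$$
Taking instead $\varepsilon=T-t$ in (3.2), and applying (2.4) to $\tilde v$, we obtain
$$\mathbb E^y[D(s,X_{t-s});\ \zeta_t>t-s]\le\frac{C}{\sqrt s}\,(T-t)\,\mathbb P^y(\zeta_t>t-s).\tag{3.4}$$

Choose a bounded or monotone sub-branch $(s_0,J_0)$ of $(s_*,I)$. Fix $z\in J_0$ and $s_0<s<s'<r(z)$, and let $(s',J)$ be the branch containing $z$. Take a nonempty bounded open interval $O$ with $\overline O\subset J$. By (3.3), $D(s,\cdot)\ge c$ on $O$.

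Suppose $J_0$ is bounded. Lemma 2.6 and (3.4) give $T-t\ge c$ whenever $y\in J$ and $s'\le t<r(y)$. So $(s',J)$ is slack.

Suppose $J_0$ is monotone, say to the right. Let $y\ge z$ and $s'\le t<r(y)$. Apply (3.4) at the point one unit to the right of $y$. With probability at least $e^{-C(1+d(y)^2)}$, the path stays within distance one of its starting point for time $t-s'$, and then moves inside $J$ to $O$ in time $s'-s$. On this event $\zeta_t>t-s$. Letting $t\uparrow r(y)$ gives (2.5) for $y\ge z$. For $y<z$ in $J$ we have $T-r(y)\ge T-r(z)>0$. Again $(s',J)$ is slack.

This proves that (3) implies (1).

### 3.2. A slack branch gives a second embedding

Sub-branches of a slack branch are slack. So let $(s_0,J)$ be slack, and either bounded or monotone. We interrupt Root's rule early on some paths and then restart the embedding.

*Step 1: the construction.* Take $s'\in(s_0,\sup_Jr)$ and a nonempty bounded open interval $O$ with $\overline O\subset J\cap\{r>s'\}$. Take $\delta\in(0,s'-s_0)$. These choices are specified below. Put
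$$s=s'-\delta,\qquad\Delta=T-s',\qquad A=\{\tau>s,\ X_s\in O\}.$$
Let $\rho_1=s$ on $A$ and $\rho_1=\tau\wedge s'$ otherwise. Let $\lambda$ be the law of $X_{\rho_1}$. Then $\phi=U_\mu-U_\lambda$ satisfies
$$\phi=v(s',\cdot)+\psi\le v(s,\cdot),\qquad\psi(x)=\mathbb E[L^x_{\tau\wedge s'}-L^x_s;\ A],$$
and $\psi=0$ outside $J$. We shall arrange that
$$Q_\Delta\phi=0.\tag{3.5}$$

Given (3.5), the barrier $r'$ from $\lambda$ to $\mu$ is at most $\Delta$. Following $\rho_1$ by the corresponding Root time, with the clock reset, gives an embedding $\rho\in\mathcal T$ of $\mu$.

To see that $\rho\ne\tau$, let $B=\{\tau>s',X_s\notin O,X_{s'}\in O\}$. Both $A$ and $B$ have positive probability. Let $m$ be the supremum of $r'$ on the component of $\{r'>0\}$ containing $O$. By Lemma 2.4, the essential supremum of $\rho$ is $s+m$ on $A$ and $s'+m$ on $B$. By the same lemma, the essential supremum of $\tau$ on $A$ is at least that on $B$. Hence $\rho\ne\tau$, and only (3.5) remains to be proved.

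*Step 2: points outside $J$, and points with time to spare.* Let $y\notin J$. Since $r'=0$ at the endpoints of $J$ in $E$, the optimal rule in (2.2) stops before entering $J$. Outside $J$ we have $\phi=v(s',\cdot)$. Thus $Q_\Delta\phi(y)\le v(T,y)=0$.

If $y\in J$ and $r(y)\le T-\delta$, then
$$Q_\Delta\phi(y)\le Q_\Delta[v(s,\cdot)](y)=v(T-\delta,y)=0.$$
When $\sup_Jr<T$, this proves (3.5) for small $\delta$.

*Step 3: distant points.* In the remaining case $J$ is monotone, say to the right, with $r<T$ on $J$ and $\sup_Jr=T$. Fix $z\in J$ and $s_0<s_1<s_2<r(z)$. We shall take $s'>s_2$.

For $y$ far to the right, write $n=d(y)$, and let $N$ be the set of points within distance $n/2$ of $y$. Let $y^\pm$ be the two points at distance one from $y$. Let $k\ge0$ be $U_\mu$ minus a supporting line at $y$. There is a constant $C_0$, *independent of $s'$*, such that for all sufficiently large $n$,
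$$k(y^\pm)\ge e^{-C_0n^2},\qquad v(s'-\varepsilon,x)-v(s',x)\ge\varepsilon e^{-C_0n^2}\quad(x\in N,\ 0<\varepsilon\le s'-s_2).\tag{3.6}$$

Indeed, $r>s_2$ to the right of $z$. By Lemma 2.4 and the Gaussian lower bound, the process is unstopped at time $s_1$ and within distance $1/8$ of any prescribed point of $N$ with probability at least $e^{-Cn^2}$. It then stays within distance $1/4$ of that point until $T$ with probability at least $c$. This bounds from below the $\mu$-mass of the middle halves of $(y^-,y)$ and $(y,y^+)$. Since $k''=2\mu$, the first estimate follows.

For large $n$, we have $r>s'$ within distance one of $N$. The lower bound for the heat kernel killed outside a unit ball then bounds the density of the unstopped process on $[s_2,s']\times N$ from below by $e^{-Cn^2}$. This gives the second estimate. Changing coordinates costs only factors $e^{-Cn}$.

With $C_*$ from (2.5), fix $s'$ so close to $T$ that
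$$\frac1{9\Delta}>2C_*+2C_0+1,$$
and then fix $O$. Put
$$\varepsilon=e^{-2C_*n^2},\qquad\eta=\frac{\varepsilon e^{-C_0n^2}}{2M},\qquad\gamma=e^{-n^2/(9\Delta)}.$$
For large $n$, the probability of leaving $N$ within time $\Delta$, starting from $y^\pm$, is at most $\gamma$. Also, for every $\delta\le\Delta$ and $x\in N$,
$$\psi(x)\le\sup_{x'\in O}\mathbb P^{x'}(X\text{ hits }x\text{ by time }\Delta)\ \mathbb E^x[L^x_T]\le\gamma.$$
For large $n$ we further have $\varepsilon\le T-r(y)$, $\eta<1$, $\gamma\le\eta M$ and $M\gamma\le\eta e^{-C_0n^2}$. By (3.6) and $v\le M$,
$$\phi\le(1-\eta)\,v(s'-\varepsilon,\cdot)+M1_{E\setminus N}.\tag{3.7}$$

Let $\theta\le\Delta$ be a stopping time, and set
$$\alpha=\mathbb E^y[U_\mu(X_\theta)]-U_\mu(y)=\mathbb E^y[k(X_\theta)].$$
Since $Q_\Delta[v(s'-\varepsilon,\cdot)](y)=v(T-\varepsilon,y)=0$, we have
$$\mathbb E^y[v(s'-\varepsilon,X_\Delta);\ \theta=\Delta]\le\alpha.$$
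Let $H$ be the exit time from $(y^-,y^+)$. As $k(X)$ is a nonnegative submartingale, $\alpha\ge e^{-C_0n^2}\mathbb P^y(H\le\theta)$. The strong Markov property at $H$ gives
$$M\,\mathbb P^y(\theta=\Delta,\ X_\Delta\notin N)\le M\gamma\,\mathbb P^y(H\le\theta)\le\eta\alpha.$$
Together with (3.7), these bounds yield $\mathbb E^y[\phi(X_\Delta);\theta=\Delta]\le\alpha$.

Thus $Q_\Delta\phi(y)=0$ for all $y\ge y_0$, where $y_0\in J$ does not depend on $\delta\le\Delta$. Finally choose $\delta<\min\{\Delta,\ s'-s_0,\ T-r(y_0)\}$. Step 2 covers all other points, so (3.5) holds. This shows that (2) implies (3), and completes the proof of Theorem 3.1. ∎

## 4. First contact times

A *reward* is an upper semicontinuous function $f:E\to[-\infty,\infty)$ bounded above by an element of $\mathcal C$. We call $\tau$ its *first contact time* if $\tau$ is optimal in (1.1), the value is finite, and every optimal time is at least $\tau$. This agrees with (1.2) for $f\in\mathcal C$, and also for the rewards constructed below.

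**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\mu\in\mathcal K$ have barrier $r$.*

1. *If every branch has a summit, then $\tau_\mu$ is the first contact time of a reward $f$. This reward is finite on $\{r<T\}$, and its value function $V$ satisfies $V(t,x)>f(x)$ exactly when $t<r(x)$.*
2. *If a first contact time embeds $\mu$, then it equals $\tau_\mu$ and $\mu$ is extreme. If its reward belongs to $\mathcal C$, then every branch has a summit.*

*In particular, for $\mu$ with compact support in $E$, the following are equivalent: $\mu$ is extreme; $\tau_\mu$ is a first contact time; $\sup_Ir=T$ on every branch.*

For $p>2$, the barrier (3.1) gives an extreme law that is not produced by the first contact time of any $f\in\mathcal C$. We do not decide whether a reward outside $\mathcal C$ can produce it.

### 4.1. Branches without a summit

Let $(s,I)$ be a branch, $\tau=\tau_\mu$ and $A=\{\tau>s,X_s\in I\}$. Consider the times $\rho\in\mathcal T^{\rm r}$ that equal $\tau$ off $A$ and, on $A$, lie between $s$ and the next exit from $I$. Their stopped laws form a convex set $\mathcal K_I\subset\mathcal K$ containing $\mu$. If $f\in\mathcal C$ is affine on $I$, then $\nu(f)$ is constant for $\nu\in\mathcal K_I$.

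**Proposition 4.2.** *If $(s,I)$ has no summit, $f\in\mathcal C$, and $\mu$ maximizes $\nu(f)$ over $\mathcal K_I$, then $f$ is affine on $I$.*

*Proof.* Let $V$ be the value function on $[s,T]\times\overline I$ for the reward $f$ and the process absorbed on leaving $I$. It is continuous and nonincreasing in time, with $f\le V\le Ce^{Cd}$. Set $V=f$ after time $T$.

Put $F(t,x)=\mathbb E^x[f(X_{\tau^{(t)}})]\le V(t,x)$. The barrier is closed, and on reaching it the path immediately crosses its current level in both directions. Hence the hitting time depends continuously, in probability, on $(t,x)$. So $F$ is continuous.

Optimality gives $V(t,X_t)=F(t,X_t)$ a.s. on $A\cap\{\tau>t\}$, for $t\ge s$. Otherwise one could improve the rule at time $t$. By Lemma 2.4 and continuity,
$$V=F\quad\text{on the closure of }\{(t,x):x\in I,\ s<t<r(x)\}.\tag{4.1}$$
In particular $V(r(x),x)=f(x)$ for $x\in I$.

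Fix $x\in I$ and $R>d(x)$, and let $H$ be the exit time from $\{d<R\}$. Since there is no summit, $r<T-\varepsilon$ on $I\cap\{d\le R\}$ for all small $\varepsilon$. Define
$$u_\varepsilon(t,\cdot)=V(t,\cdot)-V(t+\varepsilon,\cdot)\ge0.$$
Let $s\le t<r(x)$. Up to $\tau^{(t)}\wedge H$, the process $V(t+u,X_u)$ is a martingale by (4.1), while $V(t+\varepsilon+u,X_u)$ is a supermartingale. At the barrier both equal $f$. Therefore
$$u_\varepsilon(t,x)\le\mathbb E^x[u_\varepsilon(t+H,X_H);\ H\le T,\ X_H\in I].$$

Integrate over $t\in[s,r(x))$, divide by $\varepsilon$, and use
$$\int_s^\infty u_\varepsilon(t,z)\,dt\le\varepsilon\,(V(s,z)-f(z)).$$
Letting $\varepsilon\downarrow0$ gives
$$V(s,x)-f(x)\le Ce^{CR}\,\mathbb P^x(H\le T).$$
The right side tends to zero as $R\to\infty$. Hence $V=f$ on $[s,T]\times I$.

It follows that $f$ is excessive for the absorbed process, hence concave on $I$. By (4.1), $f(X)$ is a martingale until the exit from a small space-time rectangle based at $(s,x)$. Equality in Jensen's inequality makes $f$ affine near $x$. Since $x\in I$ was arbitrary, the proof is complete. ∎

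*Proof of Theorem 4.1(2).* Let $\tau_f$ embed $\mu$. Any embedding $\rho\in\mathcal T^{\rm r}$ of $\mu$ is optimal. Conditioning on the independent uniform variable gives $\rho\ge\tau_f$, and then (2.1) gives $\rho=\tau_f$. Thus $\tau_f=\tau_\mu$, and $\mu$ is extreme by Theorem 3.1.

If $f\in\mathcal C$ and $(s,I)$ has no summit, then $f$ is affine on $I$. Stopping at time $s$ on $A$, and at $\tau_f$ elsewhere, is then optimal. This contradicts the minimality of $\tau_f$. ∎

**Corollary 4.3.** *If $f\in\mathcal C$ is harmonic on no open interval, then (1.1) has a unique optimal time, even in $\mathcal T^{\rm r}$.*

*Proof.* By Proposition 4.2, every branch of every optimal law has a summit. By Theorem 3.1, every optimal law is extreme. The optimal laws form a convex set, so there is only one, and its embedding is unique. ∎

### 4.2. Construction of the reward

*Proof of Theorem 4.1(1).* If there are no branches, take $f=0$. Otherwise fix a branch $(q,I)$ with $q$ rational. We first construct one function for this branch.

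*Step 1: starting points near the deadline.* We claim that there are $y_n\in I$ and $t_n\uparrow T$, with $t_n<r(y_n)$, having the following property. Write $\zeta=\zeta_{t_n}$ and $\pi_n(s)=\mathbb P^{y_n}(\zeta>t_n-s)>0$. For every $s<T$ there are a compact interval $O_s\subset I\cap\{r>s\}$ and $c_s>0$ such that
$$\mathbb P^{y_n}(\zeta>t_n-s,\ X_{t_n-s}\in O_s)\ge c_s\pi_n(s)\quad\text{for all large }n.\tag{4.2}$$

Suppose $(q,I)$ has a bounded sub-branch. Every branch has supremum $T$, so we can choose nested bounded sub-branches $(t_n,J_n)$ with $t_n\uparrow T$. Take $y_n\in J_n$. Lemma 2.6, applied to a fixed $(t_j,J_j)$ with $t_j>s$, gives (4.2).

Otherwise there is a monotone sub-branch. It has a summit, so $r=T$ on an open subinterval of $I$. Take all $y_n$ equal to one point of that interval. The path stays near this point for time $T$ with positive probability, which gives (4.2).

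From $O_s$, the path stays in $\{r>s\}$ for a further time $s$ with probability bounded below. Hence, for large $n$,
$$\pi_n(0)\le\pi_n(s)\le C_s\pi_n(0).\tag{4.3}$$

*Step 2: approximate value functions.* For $0\le s\le t_n$, define
$$V_n(s,x)=\frac{\mathbb E^{y_n}|x-X_{\zeta\wedge(t_n-s)}|-\mathbb E^{y_n}[\,|x-X_\zeta|;\ \zeta\le t_n]}{\pi_n(0)}-a_n,$$
where the constant $a_n$ makes $V_n(0,x_0)=0$. The contributions of $\{\zeta\le t_n-s\}$ cancel. So $V_n(s,\cdot)$ is $2C_s$-Lipschitz in $x$, and $V_n(0,\cdot)$ is $1$-Lipschitz.

For $s\le s'$, Tanaka's formula and (4.3) give
$$0\le V_n(s,x)-V_n(s',x)=\frac{\mathbb E^{y_n}[L^x_{\zeta\wedge(t_n-s)}-L^x_{\zeta\wedge(t_n-s')}]}{\pi_n(0)}\le C_{s'}\mathbb E^x|X_{s'-s}-x|.\tag{4.4}$$
This difference vanishes if $s\ge r(x)$. The occupation formula gives, in the sense of distributions,
$$\sigma^{-2}\partial_sV_n+\tfrac12\partial_{xx}V_n=-\frac{\mathbb P^{y_n}(X_\zeta\in dx,\ t_n-s<\zeta\le t_n)}{\pi_n(0)}.\tag{4.5}$$
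The measure on the right is carried by $\{x:r(x)<s\}$.

*Step 3: the limit.* By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $[0,T)\times E$. Its limit $V$ has these properties.

* (a) $V$ is continuous and nonincreasing in time, constant in time on $[r(x),T)$, and at most $|x-x_0|$.
* (b) $V(s,\cdot)$ is Lipschitz, uniformly for $s$ in compact subsets of $[0,T)$.
* (c) $\sigma^{-2}\partial_sV+\frac12\partial_{xx}V\le0$, with equality on $\{0<s<r(x)\}$.

Moreover,
$$V(s,x)>V(q,x)\qquad\text{for }x\in I,\ s<q.\tag{4.6}$$
Indeed, the expected local time at $x$, before time $q-s$ and before leaving $I$, is bounded below over starting points in $O_q$. Now use (4.2)–(4.4).

There are countably many branches with rational level. Take a convex combination of their functions, with positive weights decreasing fast enough to preserve (a)–(c). Call the sum $V$ from now on, and put
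$$f(x)=V(T,x)=\lim_{s\uparrow T}V(s,x).$$
This decreasing limit is a reward. By (a), $V(s,x)=f(x)$ for $s\ge r(x)$, so $f$ is finite on $\{r<T\}$. If $s<r(x)$, apply (4.6) with a rational $q\in(s,r(x))$ to get $V(s,x)>f(x)$.

*Step 4: verification.* Mollify (c) in time, which makes $\sigma^{-2}\partial_sV$ continuous, and then in space. The second operation creates an error tending locally uniformly to zero. Itô's formula and (b) now show that $V(s+u,X_u)$, for $s+u<T$, is a supermartingale under every $\mathbb P^x$. It is a martingale up to $\tau^{(s)}$.

Let $s<T$ and $\rho\le T-s$. Delay the time variable by $\varepsilon>0$ to obtain
$$\mathbb E^x[f(X_\rho)]\le\mathbb E^x[V(s+(\rho-\varepsilon)^+,X_\rho)]\le\mathbb E^x[V(s,X_{\rho\wedge\varepsilon})].$$
As $\varepsilon\downarrow0$, the right side tends to $V(s,x)$.

For the reverse inequality, put $\theta_u=u\wedge\tau^{(s)}$. By (a),
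$$\limsup_{u\uparrow T-s}V(s+\theta_u,X_{\theta_u})\le f(X_{\tau^{(s)}}).$$
These variables have mean $V(s,x)$ and an integrable upper bound. The reverse Fatou lemma gives $\mathbb E^x[f(X_{\tau^{(s)}})]\ge V(s,x)$.

Thus $V$ is the value function, $V(t,X_t)$ is the Snell envelope, and $\tau_\mu$ is optimal and given by (1.2). Since $V>f$ before $\tau_\mu$, any rule that stops earlier with positive probability is strictly improved by waiting until $\tau_\mu$. ∎

## 5. Optimal stopping of mean-field type

### 5.1. Exact solution by a Snell envelope

**Theorem 5.1.** *Let Assumption 2.1 hold, $g_1,\dots,g_k\in\mathcal C$ and $\rho\in\mathcal T^{\rm r}$. There is a reward $f$, in the sense of Section 4, whose first contact time satisfies (1.2) and*
$$\mathbb E[g_i(X_{\tau_f})]=\mathbb E[g_i(X_\rho)],\qquad i=1,\dots,k.$$
*Suppose in addition that every linear combination of the $g_i$ which is harmonic on some open interval is harmonic on $E$. Then one can take $f\in\mathcal C$, with $\tau_f$ its only optimal time.*

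*Proof.* Choose a bounded continuous $f_0$ that agrees on no open interval with an element of $\operatorname{span}(1,x,g_1,\dots,g_k)$. It exists by Baire's theorem, since each rational interval excludes a proper closed subspace of $C_b(E)$.

By compactness, some $\mu$ maximizes $\mu(f_0)$ among the laws in $\mathcal K$ with the prescribed moments. Suppose its barrier has a branch $(s,I)$ without a summit. Consider
$$G=\{(\nu(f_0),\nu(g_1),\dots,\nu(g_k)):\nu\in\mathcal K_I\},$$
and let $m$ be the point of this convex set corresponding to $\mu$.

If a linear form $(a_0,\dots,a_k)$ attains its maximum over $G$ at $m$, Proposition 4.2 makes $a_0f_0+\sum a_ig_i$ affine on $I$. The form is then constant on $G$, and $a_0=0$. Consequently $m$ lies in the relative interior of $G$, and $(1,0,\dots,0)$ is parallel to the affine hull of $G$. We can therefore increase $\mu(f_0)$ without changing the other moments, a contradiction.

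So every branch has a summit, and Theorem 4.1 gives the reward.

Under the additional hypothesis, replace the $g_i$ by a basis of their span modulo affine functions. The point $m$ is not interior to the image of $\mathcal K$. Hence $\mu$ is optimal for some $f=a_0f_0+\sum a_ig_i$ with a nonzero coefficient vector. This $f$ is affine on no open interval, and Corollary 4.3 applies. ∎

**Corollary 5.2.** *Let Assumption 2.1 hold and $g\in\mathcal C^k$. Let $h:E\times\mathbb R^k\to\mathbb R$ be continuous, with $|h(x,m)|\le Ce^{Cd(x)}$ locally uniformly in $m$. Then*
$$\sup_{\tau\in\mathcal T^{\rm r}}\mathbb E\big[h(X_\tau,\mathbb E[g(X_\tau)])\big]$$
*is attained by the first contact time (1.2) of a time-independent reward, which is upper semicontinuous with values in $[-\infty,\infty)$. If the coefficients of $X$, the $g_i$ and the functions $h(\cdot,m)$ are real analytic, the reward can be taken in $\mathcal C$.*

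*Proof.* The criterion is continuous on $\mathcal K$, so it has a maximizer $\mu^*$. Apply Theorem 5.1 to $\tau_{\mu^*}$ and the functions $g_1,\dots,g_k,h(\cdot,\mu^*(g))$. Their expectations determine the value of the criterion. Analyticity implies the additional hypothesis of that theorem. ∎

### 5.2. Convergence of the optimal stopping times

A criterion depending on the whole law may have a unique maximizer that is not extreme. By Theorem 4.1(2), no first contact time is then optimal. A limit of such times still is.

**Theorem 5.3.** *Let Assumption 2.1 hold. For every $\mu\in\mathcal K$ there are bounded continuous rewards $f_n$, each with a unique optimal time, such that $\tau_{f_n}\to\tau_\mu$ in probability. Conversely, every limit in probability of first contact times equals $\tau_\mu$ for some $\mu\in\mathcal K$.*

*In particular, the extreme points are dense in $\mathcal K$. Every upper semicontinuous criterion on $\mathcal K$ has an optimal stopping time that is such a limit.*

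*Proof.* We first show that $\mu_n\to\mu$ in $\mathcal K$ implies $\tau_{\mu_n}\to\tau_\mu$ in probability. The potentials $U_{\mu_n}$ converge uniformly, so $v_n\to v$ uniformly by (2.2). Since $v(t,X_t)>0$ for $t<\tau_\mu$, we get $\liminf\tau_{\mu_n}\ge\tau_\mu$ a.s. Convergence of second moments gives $\mathbb E\langle X\rangle_{\tau_{\mu_n}}\to\mathbb E\langle X\rangle_{\tau_\mu}$. Together these imply $\langle X\rangle_{\tau_{\mu_n}}\to\langle X\rangle_{\tau_\mu}$ in $L^1$. The claim follows because $\langle X\rangle$ is continuous and strictly increasing.

Now apply the second part of Theorem 5.1 to $\tau_\mu$ and $g_i=(\arctan x)^i$ for $i\le n$. In its proof one can take $f_0=(\arctan x)^{n+1}$, so $f_n$ is a polynomial in $\arctan x$. The resulting laws converge to $\mu$, since moments determine the law of a bounded variable. By Theorem 4.1(2), these laws are extreme and their Root times are the $\tau_{f_n}$. This proves the convergence and the density statement.

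The converse follows from Theorem 4.1(2) and the first paragraph. For the last assertion, take $\mu$ to be a maximizer of the criterion. ∎

## 6. Optimal stopping of the variance of a Markov diffusion

We return to the original coordinate and drift $b$. On a finite horizon, Pedersen's matching condition [Pe11] can be met under a simple nondegeneracy condition. Put
$$\Psi(c)=\sup_{\tau\in\mathcal T}\mathbb E[(X_\tau-c)^2].$$
This function is strictly convex and coercive, so it has a unique minimizer $c^*$.

**Proposition 6.1.** *Let Assumption 2.1 hold, and suppose that $\sigma^2(x)+2b(x)(x-c^*)$ vanishes identically on no open interval. Then the first contact time $\tau^*$ of $(x-c^*)^2$ satisfies $\mathbb E[X_{\tau^*}]=c^*$. It is the unique maximizer of $\operatorname{Var}(X_\tau)$ over $\mathcal T^{\rm r}$.*

*Proof.* The reward is harmonic on no open interval, so its optimizer is unique by Corollary 4.3. As $\mathcal K$ is compact, the envelope theorem gives
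$$0=\Psi'(c^*)=2(c^*-\mathbb E[X_{\tau^*}]).$$
For any $\rho\in\mathcal T^{\rm r}$,
$$\operatorname{Var}(X_\rho)\le\mathbb E[(X_\rho-c^*)^2]\le\Psi(c^*)=\operatorname{Var}(X_{\tau^*}).$$
The second inequality is strict unless $\rho=\tau^*$ a.s. ∎

## References

[AHS15] S. Ankirchner, D. Hobson, P. Strack, *Finite, integrable and bounded time embeddings for diffusions*, Bernoulli 21 (2015).

[BC77] J. R. Baxter, R. V. Chacon, *Compactness of stopping times*, Z. Wahrsch. Verw. Gebiete 40 (1977).

[COT19] A. M. G. Cox, J. Obłój, N. Touzi, *The Root solution to the multi-marginal embedding problem: an optimal stopping and time-reversal approach*, Probab. Theory Related Fields 173 (2019).

[CW13] A. M. G. Cox, J. Wang, *Root's barrier: construction, optimality and applications to variance options*, Ann. Appl. Probab. 23 (2013).

[DA18] T. De Angelis, *From optimal stopping boundaries to Rost's reversed barriers and the Skorokhod embedding*, Ann. Inst. Henri Poincaré Probab. Stat. 54 (2018).

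[DM22] B. Djehiche, M. Martini, *Time-inconsistent mean-field optimal stopping: a limit approach*, arXiv:2209.04174, version of March 17, 2023.

[EPW67] J. D. Esary, F. Proschan, D. W. Walkup, *Association of random variables, with applications*, Ann. Math. Statist. 38 (1967).

[GM20] K. S. T. Gad, P. Matomäki, *Optimal variance stopping with linear diffusions*, Stochastic Process. Appl. 130 (2020).

[GOR15] P. Gassiat, H. Oberhauser, G. dos Reis, *Root's barrier, viscosity solutions of obstacle problems and reflected FBSDEs*, Stochastic Process. Appl. 125 (2015).

[HHZ18] V. Henderson, D. Hobson, M. Zeng, *Optimal stopping and the sufficiency of randomized threshold strategies*, Electron. Commun. Probab. 23 (2018).

[HN08] W. Hansen, I. Netuka, *Convexity properties of harmonic measures*, Adv. Math. 218 (2008).

[HOZ21] S. Hu, J. Obłój, X. Y. Zhou, *When to quit gambling, if you must!*, arXiv:2102.03157.

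[KMS21] A. Kleiner, B. Moldovanu, P. Strack, *Extreme points and majorization: economic applications*, Econometrica 89 (2021).

[KrS19] T. Kruse, P. Strack, *An inverse optimal stopping problem for diffusion processes*, Math. Oper. Res. 44 (2019).

[KS98] I. Karatzas, S. E. Shreve, *Methods of Mathematical Finance*, Springer, 1998.

[Lo70] R. M. Loynes, *Stopping times on Brownian motion: some properties of Root's construction*, Z. Wahrsch. Verw. Gebiete 16 (1970).

[Mc91] T. R. McConnell, *The two-sided Stefan problem with a spatially dependent latent heat*, Trans. Amer. Math. Soc. 326 (1991).

[Mo71] G. Mokobodzki, *Éléments extrémaux pour le balayage*, Séminaire Brelot–Choquet–Deny 1969/70, Paris, 1971.

[Pe11] J. L. Pedersen, *Explicit solutions to some optimal variance stopping problems*, Stochastics 83 (2011).

[PP16] J. L. Pedersen, G. Peskir, *Optimal mean-variance selling strategies*, Math. Financ. Econ. 10 (2016).

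[Ro69] D. H. Root, *The existence of certain stopping times on Brownian motion*, Ann. Math. Statist. 40 (1969).

[Ro76] H. Rost, *Skorokhod stopping times of minimal variance*, Séminaire de Probabilités X, Springer, 1976.

[So26] K. Sokolov, *Markovization of randomized stopping times*, arXiv:2609.24652.

[TTZ23] M. Talbi, N. Touzi, J. Zhang, *Dynamic programming equation for the mean field optimal stopping problem*, SIAM J. Control Optim. 61 (2023).

[XZ13] Z. Q. Xu, X. Y. Zhou, *Optimal stopping under probability distortion*, Ann. Appl. Probab. 23 (2013).

## 7. Appendix

We use that two decreasing path events of $X$, each open or closed for the uniform norm, are positively correlated. To see this, note that the transition kernels are stochastically monotone. Every finite sample of the path is therefore an increasing function of independent uniform variables, and so is associated [EPW67]. Piecewise linear interpolation extends the inequality to bounded continuous monotone functionals. Approximating indicators by functions of the distance to a closed monotone set extends it to the stated events.

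*Proof of Lemma 2.6.* On $\{\zeta_t>t-s'\}$, the path is still in $J$ at time $t-s'$. By the Markov property we may assume $t=s'$. Put $\Delta=s'-s$ and fix $z\in O$. We treat $y\ge z$; the other case is symmetric. Define
$$A=\{r(x)>s'-u\text{ whenever }u\le\Delta\text{ and }y\le x\le X_u\},\qquad B=\Big\{\min_{u\le\Delta}X_u\le z\Big\}.$$
Both events are decreasing. The event $A$ is open because $r$ is lower semicontinuous, and $B$ is closed.

If $A$ fails at a pair $(u,x)$, the path visited $x$ at a time $u'\le u$, and $r(x)\le s'-u'$. Hence $\{\zeta_{s'}>\Delta\}\subset A$. Since $J$ is bounded, $\mathbb P^y(B)\ge c_1>0$ uniformly in $y\in J$. Positive correlation gives
$$\mathbb P^y(A\cap B)\ge c_1\,\mathbb P^y(\zeta_{s'}>\Delta).$$

On $A\cap B$, the path reaches $z$ by time $\Delta$ and before $\zeta_{s'}$, because $[z,y]\subset J$. From $z$ it stays in $O$ for time $\Delta$ with probability $c_2>0$. The strong Markov property at the hitting time of $z$ proves the lemma with $c=c_1c_2$. ∎
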